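# Relatively Complete Verification of Graph Programs with Monadic Second-Order Logic and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assertions for the graph programming language GP 2 that have quantifiers over node sets and edge sets, cardinality terms and integer arithmetic. Strongest liberal postconditions in this logic were known for loop-free programs. We construct them for all programs, by showing that the logic defines exactly the arithmetical properties of graphs. This gives calculi for partial and total correctness that cover all of GP 2 and are complete relative to true first-order arithmetic. Completeness is lost if cardinality terms are forbidden for either node sets or edge sets. In particular, the first-order calculus of Wulandari and Plump is not relatively complete, as they conjectured.

## 1 Introduction

Wulandari and Plump [19] verify GP 2 programs using first-order formulas as assertions. They construct strongest liberal postconditions for loop-free programs. From these they obtain a sound calculus SYN for programs whose branching conditions are loop-free and whose loop bodies have a restricted shape. They prove relative completeness only for a semantic calculus, in which any set of graphs is an assertion, and conjecture that it fails for SYN. Their later work [18, 20] adds set quantifiers and counting, but the construction of postconditions still stops at loop-free programs. To our knowledge, no finitary assertion language for GP 2 has been shown to express the postconditions of all loops.

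For programs over integers, loops are handled by coding computations as numbers. GP 2 assertions contain arithmetic, so they can describe computations on *coded* graphs. The difficulty is to say that the *current* graph is the one with a given code. An isomorphism is a binary relation, which a monadic quantifier cannot guess. Nor can a formula number the nodes: labels may coincide, and a fixed number of sets cannot break the symmetry of a large star.

We show that no numbering is needed. A single formula $\mathrm{Code}(z)$ of the logic of [20] says that the current graph is isomorphic to the graph with code $z$ (Theorem 1). It has the following consequences.

- The logic defines exactly the arithmetical graph properties (Theorem 2).
- For every GP 2 program one can compute formulas for strongest liberal postconditions, weakest liberal preconditions, success, failure and termination (Theorem 3).
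- There are sound calculi for partial and total correctness of all GP 2 programs that use these assertions and are complete relative to true arithmetic (Theorems 5 and 6).

Counting is needed for both nodes and edges (Theorem 7), which also settles the conjecture of [19]. Within first-order logic, we construct for every program a sequence of postconditions that reaches the strongest one whenever that is first-order expressible (Theorem 4).

Sections 2 and 3 describe programs and formulas. Section 4 constructs $\mathrm{Code}(z)$ and the postconditions. Section 5 gives the calculi, and Section 6 applies them to an example. Section 7 proves soundness, completeness and incompleteness. Section 8 discusses earlier work and Section 9 concludes.

## 2 The Graph Programming Language GP 2

### 2.1 Graphs and Rule Schemata

A *host graph* is a finite directed graph, possibly with loops and parallel edges. Every node and edge carries a list from $\mathbb L=(\mathbb Z\cup\mathrm{Char}^*)^*$ and a mark. The character set and the set of marks are finite. Nodes may be rooted. When discussing executions, we identify isomorphic graphs.

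We write $G\Rightarrow_r H$ for an application of a conditional rule schema $r$, as defined in [19]. Our general results use only the following fact.

**(R)** Given $r$ and $G$, there are finitely many $H$ with $G\Rightarrow_r H$, and they can be computed.

Indeed, there are finitely many ways to map the left-hand graph into $G$. Since its labels are simple expressions, each such map determines the values of the variables.

### 2.2 Syntax and Semantics of Programs

Commands are built from rule set calls $\mathcal R$ and `break` by `;`, `or`, `if`, `try` and `!`. We expand procedures, treat `skip` and `fail` as rule set calls, and fill omitted branches with `skip`. In a *program*, each `break` lies in a loop. If the `break` occurs in a branching condition, then so does that loop.

A command $P$ has three kinds of *outcome* on $G$. In terms of the transition relation of [19], they are:

- a *result* $H$, written $G\to_P H$, if $\langle P,G\rangle\to^+H$;
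- a *break graph* $H$, if $\langle P,G\rangle\to^*\langle\mathtt{break},H\rangle$;
- *failure*, if $\langle P,G\rangle\to^+\mathrm{fail}$.

The inference rules of the semantics amount to the following description of the outcomes on $G$.

1. $\mathcal R$ has the results $H$ with $G\Rightarrow_rH$ for some $r\in\mathcal R$. It fails if there are none.
2. `break` has only the break graph $G$.
3. $P;Q$ has the break graphs and failures of $P$ on $G$, and all outcomes of $Q$ on results of $P$ on $G$.
4. $P$ `or` $Q$ has the outcomes of both commands.
5. `if` $C$ `then` $P$ `else` $Q$ has the outcomes of $P$ on $G$ if $C$ has a result on $G$, and those of $Q$ on $G$ if $C$ can fail on $G$.
6. `try` is like `if`, except that $P$ runs on the results of $C$.
7. $P!$ has only results. For each $H$ with $G\to_P^*H$, these are the break graphs of $P$ on $H$, and $H$ itself if $P$ can fail on $H$.

Our notion of termination counts divergence inside conditions and loop bodies, as advocated in [6].

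**Definition 1 (Termination).** Rule set calls and `break` terminate on every graph. A compound command *terminates* on $G$ if each immediate subcommand terminates on every graph on which clauses 3–7 run it. For $P!$ we also require that no infinite $\to_P$-sequence starts at $G$.

**Lemma 1.** A command that terminates on $G$ has finitely many outcomes on $G$. If $P!$ terminates on $G$, then the $\to_P$-sequences from $G$ have bounded length.

*Proof.* We use induction on the command. Rule set calls are covered by (R), and clauses 2–6 preserve finiteness. For $P!$, the tree of $\to_P$-sequences from $G$ is finitely branching by induction and has no infinite branch. By König's lemma it is finite. Each of its nodes contributes finitely many results. ∎

## 3 Monadic Second-Order Formulas for Graph Programs

### 3.1 Syntax of Formulas

The *first-order formulas* of [19] quantify over nodes, edges and lists. List quantifiers range over all of $\mathbb L$. Terms are built from variables and constants using:

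- the source, target, list, mark, indegree and outdegree functions;
- integer arithmetic;
- list concatenation (:), string concatenation (.) and $\mathsf{length}$.

The predicates are equality, integer comparison, the type tests $\mathsf{int}$, $\mathsf{char}$, $\mathsf{string}$ and $\mathsf{atom}$, and the predicates $\mathsf{root}$ and $\mathsf{edge}$. The last says that there is an edge between two given nodes, optionally with a given list and mark. We fix any computable convention for division by zero and ill-typed values.

As in [20], general *formulas* also have quantifiers over node sets and edge sets, membership tests, and integer terms $\mathsf{card}(X)$ for set variables $X$. The *rank* of a formula is the nesting depth of its node, edge and set quantifiers. List quantifiers do not count towards the rank.

An *assertion* is a formula whose free variables are list variables. These act as logical variables: they keep their values between pre- and postcondition. We write $c\Rightarrow d$ if $c$ implies $d$ for all graphs and all values of these variables.

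### 3.2 Arithmetic in Formulas

We code finite sequences and finite sets of numbers by standard computable bijections with $\mathbb N$, and other finite objects by means of these. Let $G_0,G_1,\dots$ be a computable enumeration of host graphs that meets every isomorphism class.

A relation or function is *definable* if one formula defines it in all host graphs. Its arguments may be nodes, edges, sets or lists.

**Lemma 2.**

1. Every arithmetical relation on $\mathbb N$ is first-order definable. In particular, so is every computable function.
2. There is a computable bijection $\#\colon\mathbb L\to\mathbb N$ that is first-order definable.
3. The code of a definable finite set of numbers is definable. So is the code of a sequence with definable length and entries. These definitions are first-order if the given ones are.
4. The number of nodes, or of edges, that satisfy a given formula is definable.

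*Proof.* (1) Restrict quantifiers by $\mathsf{int}(x)\wedge x\ge0$. From now on, quantifiers over numbers are understood in this way.

(3) The number $n$ codes $\{i\mid\varphi(i)\}$ if and only if, for all $i$, the set coded by $n$ contains $i$ exactly when $\varphi(i)$ holds. This is a formula by (1). Sequences are treated likewise.

(2) Fix a computable bijective numbering of strings. A string $s$ has the character $a$ at position $i$ if and only if $s=p.a.q$ for strings $p,q$ with $\mathsf{length}(p)=i$. There are finitely many characters. So by (1) a formula can say that $s$ has the same length and characters as string number $n$.

Number the atoms by using even numbers for $0,-1,1,-2,\dots$ and odd numbers for strings. A list $x$ has the atom $a$ at position $i$ if and only if $x=p:a:q$ for lists $p,q$ with $\mathsf{length}(p)=i$. Let $\#x$ code the sequence of the numbers of its atoms, and apply (3).

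(4) Use $\exists X(\forall x(x\in X\leftrightarrow\varphi(x))\wedge\mathsf{card}(X)=n)$. ∎

For a node or edge $x$, let $\lambda(x)$ be the number that codes its list, its mark and, for a node, its rootedness. By Lemma 2, $\lambda$ is first-order definable.

**Definition 2 (Arithmetical property).** A *property* is an isomorphism-invariant relation $\mathcal P(G,\bar y)$ between host graphs and tuples of lists. It is *arithmetical* if $\{(n,\#\bar y)\mid\mathcal P(G_n,\bar y)\}$ is first-order definable in $(\mathbb N,+,\cdot)$.

**Lemma 3.** Every assertion defines an arithmetical property, and an arithmetical definition can be computed from the assertion.

*Proof.* Represent lists and the nodes, edges and sets of $G_n$ by numbers. Atomic formulas become decidable relations of $n$ and these numbers. Every quantifier becomes a quantifier over a decidable set of numbers. ∎

In particular, each implication $c\Rightarrow d$ translates effectively into a sentence of arithmetic.

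## 4 Constructing a Strongest Liberal Postcondition

We prove the converse of Lemma 3. First we turn the host graph into a coloured tree, using definable operations only. Then we compare this tree with a coded tree. The postcondition is finally obtained by arithmetic.

### 4.1 From Host Graph to Coloured Tree

Paths and cycles in this subsection ignore edge directions. Loops and pairs of parallel edges count as cycles.

**Definition 3 (Normal forest).** A *forest* of $G$ is a pair $R\subseteq V_G$, $F\subseteq E_G$ such that $(V_G,F)$ has no cycle and each of its components contains exactly one node of $R$. We write $u\preceq v$ if $u$ lies on the $F$-path from $v$ to $R$. The forest is *normal* if the two ends of every edge of $G$ are $\preceq$-comparable.

Every host graph has a normal forest, produced by depth-first search. Fix one, and add a new top node $\top$ whose children are the nodes in $R$. This gives a tree in which $\top$ has depth $0$ and $v\in V_G$ has depth $\mathrm{dp}(v)=|\{u\mid u\preceq v\}|$.

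An edge $e$ of $G$ *belongs to* $v$ if $v$ is an end of $e$ and both ends are $\preceq v$. By normality, every edge belongs to exactly one node. The *profile* of $e$ is
$$\langle \mathrm{dp}(s(e)),\ \mathrm{dp}(t(e)),\ \lambda(e)\rangle .$$

**Definition 4 (Coloured tree).** The tree $T(G,R,F)$ is the above tree, with $\top$ uncoloured and each $v\in V_G$ coloured by
$$\mathrm{col}(v)=\big\langle\lambda(v),\ \{(\pi,m)\mid m>0\text{ and exactly }m\text{ edges of profile }\pi\text{ belong to }v\}\big\rangle .$$

**Example 1.** Let $G$ have edges $u\to v$ and $v\to w$ and two edges $w\to u$, all with $\lambda$-value $a$. Take $R=\{u\}$ and let $F$ consist of the first two edges. The colour of $v$ records the profile $\langle1,2,a\rangle$ once. The colour of $w$ records $\langle2,3,a\rangle$ once and $\langle3,1,a\rangle$ twice.

Conversely, a coloured tree $S$ describes a graph $\mathrm{Gr}(S)$. Its nodes are those of $S$ other than the top, labelled as their colours prescribe. For each entry $(\langle i,j,a\rangle,m)$ in the colour of $v$, it has $m$ edges with $\lambda$-value $a$ from the ancestor of $v$ at depth $i$ to the ancestor at depth $j$. Here $v$ counts as its own ancestor. If the colours cannot be read in this way, $\mathrm{Gr}(S)$ is undefined.

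The operation $\mathrm{Gr}$ is computable and respects isomorphism. Since an ancestor is determined by its depth,
$$\mathrm{Gr}(T(G,R,F))\cong G. \tag{1}$$

**Lemma 4.** There is a formula $\mathrm{Normal}(R,F)$ saying that $(R,F)$ is a normal forest. With such $R,F$ as parameters, $\preceq$, $\mathrm{dp}$, the child relation and $\mathrm{col}$ are definable.

*Proof.* Nodes $u,v$ are joined by a path within an edge set $D$ if and only if $v$ lies in every node set $Z$ that contains $u$ and satisfies $s(e)\in Z\leftrightarrow t(e)\in Z$ for all $e\in D$.

The pair $(R,F)$ is a forest if and only if no $e\in F$ has its ends joined within $F\setminus\{e\}$, and every node is joined within $F$ to exactly one node of $R$. We have $u\preceq v$ if and only if $u=v$, or $v$ is not joined to $R$ by the edges of $F$ that avoid $u$. This defines $\preceq$, and hence normality.

Lemma 2(4) defines $\mathrm{dp}$. A node $w$ is a child of $v$ if and only if $v\preceq w$ and $\mathrm{dp}(w)=\mathrm{dp}(v)+1$. Profiles are now definable. Their multiplicities are definable by Lemma 2(4), and $\mathrm{col}$ by Lemma 2(3). ∎

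### 4.2 From Coloured Tree to Graph Code

A *pattern* is a finite coloured tree $S$ whose nodes are words over the positive integers. Its top is the empty word $\varepsilon$, which is uncoloured. The children of $p$ are $p1,\dots,pk$, where $k=\deg(p)$ is the number of children. We write $S_p$ for the subtree at $p$, and put
$$\mathrm{mult}(pi)=|\{j\mid S_{pj}\cong S_{pi}\}| .$$
Tree isomorphisms preserve tops and colours, and ignore the order of children.

Let $T$ be a coloured tree with top $\top$. Suppose that $v\in T$ and $p\in S$ have the same colour and degree. Then
$$T_v\cong S_p\iff\text{for each }1\le i\le\deg(p),\text{ at least }\mathrm{mult}(pi)\text{ children }w\text{ of }v\text{ have }T_w\cong S_{pi}. \tag{2}$$
The direction from left to right is clear. Conversely, the multiplicities of the distinct isomorphism types below $p$ add up to $\deg(p)=\deg(v)$. So all the inequalities are equalities, and the children can be matched by type.

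A failure of (2) is witnessed by one index $i$, which is the same for all children of $v$. As $i\le\deg(v)$, this index can be stored as the *size* of a set of children of $v$. Different nodes have disjoint sets of children, so one set stores an index for every node at once.

**Definition 5 (Addresses and answers).** For $X\subseteq T\setminus\{\top\}$, let $i_X(v)$ be the number of children of $v$ in $X$. The *address* $a_X(v)$ is the word given by
$$a_X(\top)=\varepsilon,\qquad a_X(w)=a_X(v)\,i_X(v)\quad\text{for each child }w\text{ of }v.$$
A set $Y\subseteq T\setminus\{\top\}$ *answers* $X$ if every $v\in Y\cup\{\top\}$ satisfies the following, where $p=a_X(v)$ and $i=i_X(v)$:

- **(a)** $p$ is a node of $S$ with the same colour and degree as $v$;
- **(b)** if $i>0$, then $i_Y(v)\ge\mathrm{mult}(pi)$.

If (a) holds and $i>0$, then $pi$ is a node of $S$, so (b) makes sense.

**Example 2.** Ignore colours. Let the top of $T$ have two children, of degrees 1 and 2. Let the top of $S$ have two children of degree 1. All other nodes are leaves. Let $X$ consist of one child of $\top$. Then both children have address $1$, and $\mathrm{mult}(1)=2$. By (b), an answer must contain both children. The child of degree 2 violates (a), so $X$ has no answer.

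**Lemma 5.** $T\cong S$ if and only if every set $X$ has an answer.

*Proof.* Given $X$, call $v$ *faithful* if $a_X(v)\in S$ and $T_v\cong S_{a_X(v)}$. The top is faithful exactly when $T\cong S$.

Suppose that $T\cong S$. Given $X$, let $Y$ be the set of faithful nodes other than $\top$. Every $v\in Y\cup\{\top\}$ is faithful, so it satisfies (a). Let $p=a_X(v)$ and $i=i_X(v)>0$. All children of $v$ have address $pi$, and by (2) at least $\mathrm{mult}(pi)$ of them are faithful. So (b) holds.

For the converse, we construct a particular set $X$ from the top downwards. When we reach $v$, its address $p$ is already determined. Suppose that $v$ satisfies (a) but is not faithful. By (2) there is an $i$ with $1\le i\le\deg(v)$ such that
$$\text{fewer than }\mathrm{mult}(pi)\text{ children }w\text{ of }v\text{ have }T_w\cong S_{pi}. \tag{3}$$
Put exactly $i$ children of $v$ into $X$, chosen arbitrarily. In every other case, put no child of $v$ into $X$.

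Let $Y$ answer this $X$. We show by induction on the height of $T_v$ that every $v\in Y\cup\{\top\}$ is faithful. Such a node satisfies (a). If it were not faithful, then $i=i_X(v)$ would be positive and satisfy (3). By (b), at least $\mathrm{mult}(pi)$ children of $v$ lie in $Y$. They have address $pi$ and are faithful by induction, which contradicts (3). Hence $\top$ is faithful. ∎

**Theorem 1 (Defining the current graph).** There is an assertion $\mathrm{Code}(z)$ that holds in a host graph $G$ if and only if $z\in\mathbb N$ and $G\cong G_z$.

*Proof.* Let $T=T(G,R,F)$ for a normal forest $(R,F)$. The sets $X,Y$ of Definition 5 are then node sets of $G$.

By Lemmas 2(4) and 4, the numbers $\deg(v)$, $i_X(v)$ and $i_Y(v)$ are definable for $v\in V_G$. For $\top$ they are $|R|$, $|X\cap R|$ and $|Y\cap R|$.

The address $a_X(v)$ has length $\mathrm{dp}(v)$. Its entry at position $0$ is $|X\cap R|$. Its entry at position $j$, for $0<j<\mathrm{dp}(v)$, is $i_X(u)$ for the unique $u\preceq v$ of depth $j$. So the code of $a_X(v)$ is definable by Lemma 2(3).

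Conditions (a) and (b) at $v$ form a decidable relation between the codes of
$$S,\quad a_X(v),\quad \mathrm{col}(v),\quad \deg(v),\quad i_X(v),\quad i_Y(v).$$
By Lemma 2(1), there is therefore a formula $\mathrm{Answer}(R,F,S,X,Y)$ saying that $Y$ answers $X$. It has one conjunct for $\top$ and one that quantifies over $v\in Y$.

The relation "$S$ codes a pattern, $\mathrm{Gr}(S)$ is defined, and $\mathrm{Gr}(S)\cong G_z$" between numbers $S$ and $z$ is also decidable. Let $\mathrm{Describes}(S,z)$ define it, and be false for $z\notin\mathbb N$. Put
$$\mathrm{Code}(z)\equiv\exists R,F\,\Big(\mathrm{Normal}(R,F)\wedge\exists S\,\big(\mathrm{Describes}(S,z)\wedge\forall X\,\exists Y\,\mathrm{Answer}(R,F,S,X,Y)\big)\Big).$$

If this formula holds, then $T(G,R,F)\cong S$ by Lemma 5. Hence $G\cong\mathrm{Gr}(S)\cong G_z$ by (1). Conversely, let $G\cong G_z$. Choose a normal forest and a pattern $S\cong T(G,R,F)$. Then the formula holds by (1) and Lemma 5. ∎

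### 4.3 From Graph Code to Postcondition

**Theorem 2 (Expressiveness).** A property is defined by an assertion if and only if it is arithmetical. The translations in both directions are computable.

*Proof.* One direction is Lemma 3. For the other, let $\theta$ be an arithmetical definition of the property. By Theorem 1, Lemma 2 and invariance under isomorphism, the property is defined by $\exists z(\mathrm{Code}(z)\wedge\theta(z,\#\bar y))$. ∎

An assertion $d$ is a *liberal postcondition* of $c$ and $P$ if $G\models c$ and $G\to_PH$ imply $H\models d$. The strongest such condition, $\mathrm{SLP}(c,P)$, is the property of being a result of $P$ on some graph satisfying $c$.

**Theorem 3 (Strongest liberal postconditions).** For every command $P$ and all assertions $c,d$, one can compute assertions with the following meanings.

| Assertion | Holds in $G$ if and only if |
|---|---|
| $\mathrm{Slp}(c,P)$ | $H\to_PG$ for some $H\models c$ |
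| $\mathrm{Wlp}(P,d)$ | all results of $P$ on $G$ satisfy $d$ |
| $\mathrm{Success}(P)$ | $P$ has a result on $G$ |
| $\mathrm{Fail}(P)$ | $P$ can fail on $G$ |
| $\mathrm{Term}(P)$ | $P$ terminates on $G$ |
| $\mathrm{Reach}(c,P)$ | $H\to_P^*G$ for some $H\models c$ |
| $\mathrm{Bound}(P,n)$ | the variable $n$ has a value in $\mathbb N$, and every $\to_P$-sequence from $G$ has at most $n$ steps |

*Proof.* Consider four relations: $G_m\to_PG_n$; "$G_n$ is a break graph of $P$ on $G_m$"; "$P$ can fail on $G_m$"; and "$P$ terminates on $G_m$". We compute arithmetical definitions of them by induction on $P$.

For rule set calls and `break` they are decidable, by (R) and the decidability of isomorphism. Clauses 3–7 and Definition 1 combine the relations of the subcommands using Boolean operations, quantifiers over graphs, and quantifiers over finite sequences of graphs. The one exception is the ban on infinite sequences for $P!$. By Lemma 1, it can be replaced by the existence of a bound on their length.

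By Lemma 3, every property in the table is now arithmetical. Apply Theorem 2. ∎

### 4.4 First-Order Postconditions

Theorem 7 will show that $\mathrm{SLP}(c,P)$ need not be first-order expressible. We can still reach it whenever it is.

**Theorem 4 (First-order postconditions).** For every command $P$, assertion $c$ and $k\in\mathbb N$, one can compute a first-order liberal postcondition $\mathrm{Slp}_k(c,P)$ that implies every first-order liberal postcondition of rank at most $k$. Hence, if $\mathrm{SLP}(c,P)$ is first-order expressible, then $\mathrm{Slp}_k(c,P)$ expresses it for all sufficiently large $k$.

*Proof.* Let $\bar x$ be a tuple of nodes and edges of $G$. Extend it by the sources and targets of its edges. Let $\tau_0(G,\bar x)$ code the following data about the extended tuple:

- the equalities between its entries;
- the $\lambda$-values of its entries, and the in- and outdegrees of its nodes;
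- for each ordered pair $u,v$ of its nodes, the set of $\lambda$-values of the edges from $u$ to $v$.

Given values for the list variables, these data determine every atomic formula about $\bar x$. Put
$$\tau_{k+1}(G,\bar x)=\big\langle\tau_0(G,\bar x),\ \{\tau_k(G,\bar xv)\mid v\in V_G\},\ \{\tau_k(G,\bar xe)\mid e\in E_G\}\big\rangle .$$
For fixed $k$ and fixed sorts of $\bar x$, the number $\tau_k$ is computable, and it is first-order definable by Lemma 2(1)–(3).

Tuples with equal $\tau_k$ satisfy the same first-order formulas of rank at most $k$, for all values of the list variables. This follows by induction on the formula. A list quantifier uses the same witness in both graphs. A node or edge quantifier uses witnesses with equal $\tau_{k-1}$.

The set $\{\tau_k(H)\mid H\models\mathrm{Slp}(c,P)\}$ is arithmetical, uniformly in the logical variables. Let $\mathrm{Slp}_k(c,P)$ say that $\tau_k$ of the current graph lies in this set. This is a first-order liberal postcondition. Each of its models agrees, on first-order formulas of rank at most $k$, with some model of $\mathrm{Slp}(c,P)$. This gives the required implication. ∎

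## 5 Proof Calculi

### 5.1 Partial Correctness Calculus

Our judgements record all three kinds of outcome. The rules can then avoid any semantic premise about compound commands.

**Definition 6 (Judgements).** Let $c,d,b$ be assertions and $f\in\{\mathsf{true},\mathsf{false}\}$. The judgement $\{c\}\,P\,\{d\mid b\mid f\}$ is *valid* if the following holds for all values of the logical variables and all $G\models c$:

- every result of $P$ on $G$ satisfies $d$;
- every break graph of $P$ on $G$ satisfies $b$;
- if $f=\mathsf{false}$, then $P$ cannot fail on $G$.

It is *totally valid* if, in addition, $P$ terminates on all these $G$.

For a program, the usual triple $\{c\}\,P\,\{d\}$ is $\{c\}\,P\,\{d\mid\mathsf{false}\mid\mathsf{true}\}$.

**Definition 7 (Calculus PAR).** Write $\Omega$ for $\{d\mid b\mid f\}$, and $\mathrm{NF}$ for $\{\mathsf{true}\mid\mathsf{true}\mid\mathsf{false}\}$, which only forbids failure. The rules of PAR are as follows.

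$$[\text{ruleset}]\ \frac{\mathrm{Slp}(c,r)\Rightarrow d\ \text{ for all }r\in\mathcal R\qquad c\Rightarrow f\vee\mathrm{Success}(\mathcal R)}{\{c\}\,\mathcal R\,\{d\mid b\mid f\}}$$

$$[\text{break}]\ \frac{c\Rightarrow b}{\{c\}\,\mathtt{break}\,\{d\mid b\mid f\}}\qquad\quad[\text{or}]\ \frac{\{c\}\,P\,\Omega\qquad\{c\}\,Q\,\Omega}{\{c\}\,P\ \mathtt{or}\ Q\,\Omega}$$

$$[\text{comp}]\ \frac{\{c\}\,P\,\{e\mid b\mid f\}\qquad\{e\}\,Q\,\{d\mid b\mid f\}}{\{c\}\,P;Q\,\{d\mid b\mid f\}}$$

$$[\text{if}]\ \frac{\begin{gathered}\{c\}\,C\,\{\mathsf{true}\mid\mathsf{true}\mid\mathsf{true}\}\qquad\{c\wedge\neg p\}\,C\,\{\mathsf{false}\mid\mathsf{true}\mid\mathsf{true}\}\\ \{c\wedge\neg q\}\,C\,\mathrm{NF}\qquad\{p\}\,P\,\Omega\qquad\{q\}\,Q\,\Omega\end{gathered}}{\{c\}\ \mathtt{if}\ C\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \Omega}$$

$$[\text{try}]\ \frac{\{c\}\,C\,\{p\mid\mathsf{true}\mid\mathsf{true}\}\qquad\{c\wedge\neg q\}\,C\,\mathrm{NF}\qquad\{p\}\,P\,\Omega\qquad\{q\}\,Q\,\Omega}{\{c\}\ \mathtt{try}\ C\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \Omega}$$

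$$[\text{alap}]\ \frac{\{I\}\,P\,\{I\mid d\mid\mathsf{true}\}\qquad\{I\wedge\neg d\}\,P\,\mathrm{NF}}{\{I\}\,P!\,\{d\mid\mathsf{false}\mid\mathsf{false}\}}$$

$$[\text{cons}]\ \frac{c\Rightarrow c'\qquad\{c'\}\,P\,\{d'\mid b'\mid f'\}\qquad d'\Rightarrow d\qquad b'\Rightarrow b\qquad f'\Rightarrow f}{\{c\}\,P\,\{d\mid b\mid f\}}$$

The rules mention $\mathrm{Slp}$ and $\mathrm{Success}$ only for rule schemata and rule sets. Any equivalent formulas may be used there, so a proof need not involve coding.

### 5.2 Total Correctness Calculus

**Definition 8 (Calculus TOT).** The calculus TOT is PAR with [alap] replaced by
$$[\text{alap}]_{\rm tot}\ \frac{\{I(n)\}\,P\,\{\exists m(m<n\wedge I(m))\mid d\mid\mathsf{true}\}\qquad\{I(n)\wedge\neg d\}\,P\,\mathrm{NF}}{\{\exists n\,I(n)\}\,P!\,\{d\mid\mathsf{false}\mid\mathsf{false}\}}$$
Here the displayed quantifiers range over $\mathbb N$, the variable $m$ is fresh, and $n$ is not free in $d$.

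## 6 Example: Relating Input and Output of a 2-Colouring Program

The conclusion of [19] raises the problem of specifying isomorphisms between initial and final graphs. The formula $\mathrm{Code}(z)$ solves it. Consider the program of [19, Section 6]:

`Main = (init; Colour!)!; if Illegal then unmark!`

Its rules match unrooted nodes and unmarked edges. The rule `init` marks an unmarked node red. The rule set `Colour` gives an unmarked neighbour of a red or blue node the opposite colour. The rule set `Illegal` tests for two distinct adjacent nodes that are both red or both blue. The rule `unmark` removes a node mark.

We use the following assertions.

- $c$: nothing is marked or rooted.
- $d$: all nodes are red or blue, and distinct adjacent nodes have different marks.
- $U(z)$: erasing all node marks gives $G_z$. This assertion exists by Theorem 2.
- $I$: $U(z)$ holds, edges are unmarked, and each node is unrooted and is red, blue or unmarked.
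- $e$: $I$ holds and every node is marked.

Every rule preserves $I$. So [alap] gives $\{I\}\,\mathtt{Colour!}\,\{I\mid\mathsf{false}\mid\mathsf{false}\}$. Under $I\wedge\neg e$ the rule `init` is applicable, so the outer loop body cannot fail. A second use of [alap] shows that the outer loop leads from $I$ to $e$.

Apply [if] with $p=e$ and $q=e\wedge d$. Its third premise holds because `Illegal` is applicable under $e\wedge\neg d$. With invariant $I$, the loop `unmark!` establishes $I\wedge c$, which implies $\mathrm{Code}(z)$. Since $c\wedge\mathrm{Code}(z)$ implies $I$, we obtain
$$\{c\wedge\mathrm{Code}(z)\}\ \mathtt{Main}\ \{\mathrm{Code}(z)\vee(d\wedge U(z))\mid\mathsf{false}\mid\mathsf{false}\}.$$
Thus every output is isomorphic to the input or to a 2-colouring of the input.

## 7 Soundness and Completeness of the Proof Calculi

Derivations may use all true implications between assertions. By Lemma 3, an oracle for true first-order arithmetic suffices to check them.

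**Theorem 5 (Soundness).** Every judgement derivable in PAR is valid. Every judgement derivable in TOT is totally valid.

*Proof.* We check the rules, for fixed values of the logical variables. The rules [ruleset], [break], [or], [comp] and [cons] follow directly from clauses 1–4 and Definition 1.

For [if], let $G\models c$. If $C$ has a result on $G$, then $G\models p$ by the second premise. If $C$ can fail on $G$, then $G\models q$ by the third. So the last two premises cover every branch that is entered. In TOT, the first premise gives termination of $C$. The argument for [try] is the same, except that its first premise shows that the results of $C$ satisfy $p$.

For [alap], let $G\models I$. By the first premise, every $H$ with $G\to_P^*H$ satisfies $I$, and the break graphs of $P$ on $H$ satisfy $d$. If $P$ can fail on $H$, then $H\models d$ by the second premise. Clause 7 gives the conclusion.

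For $[\text{alap}]_{\rm tot}$, let $G\models I(n)$ with $n\in\mathbb N$. The graphs along any $\to_P$-sequence from $G$ satisfy $I(n_0),I(n_1),\dots$ for natural numbers $n=n_0>n_1>\cdots$. So the sequence is finite, and $P$ terminates on each of its graphs. As $n$ is not free in $d$, the results satisfy $d$ as before. ∎

**Theorem 6 (Relative completeness).** For every GP 2 command, every valid judgement is derivable in PAR, and every totally valid judgement is derivable in TOT.

*Proof.* We use induction on the command, for all assertions at once. Let a judgement with precondition $c$ and postcondition $\{d\mid b\mid f\}$ be valid, or totally valid. In each case we choose premises that are valid in the same sense, and hence derivable by induction. The assertions we need exist by Theorem 3.

*Rule set calls and `break`.* The required implications follow from validity.

*$P$ `or` $Q$.* Both premises are valid by clause 4.

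*$P;Q$.* Take $e=\mathrm{Slp}(c,P)$. Its models are exactly the graphs on which $Q$ is run.

*`if` and `try`.* Take $q=c\wedge\mathrm{Fail}(C)$. For `if`, take $p=c\wedge\mathrm{Success}(C)$. For `try`, take $p=\mathrm{Slp}(c,C)$. The premises about $C$ hold by these choices. The models of $p$ and $q$ are exactly the graphs on which the two branches are entered, so the remaining premises hold too.

In these cases, the termination required in TOT follows from Definition 1.

*$P!$ in PAR.* Take $I=\mathrm{Reach}(c,P)$. Then $c\Rightarrow I$, and $P$ preserves $I$. Let $H\models I$. Every break graph of $P$ on $H$ is a result of $P!$ on a model of $c$, so it satisfies $d$. If $P$ can fail on $H$, then $H$ is such a result too. Both premises of [alap] are therefore valid, and [cons] finishes the derivation.

*$P!$ in TOT.* For a fresh variable $n$, take
$$I(n)=\mathrm{Reach}(c,P)\wedge\mathrm{Bound}(P,n).$$
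By Lemma 1, $c\Rightarrow\exists n\,I(n)$. By Definition 1, $P$ terminates on all models of $I(n)$. If $H\models I(n)$ and $H\to_PH'$, then $n\ge1$ and $H'\models I(n-1)$. Break graphs and failure are treated as in PAR. Apply $[\text{alap}]_{\rm tot}$ and [cons]. ∎

The same assertions make the original proof rules complete.

**Corollary 1.** Read the rules of SYN [19] with the assertions of Section 3 and the formulas of Theorem 3, allowing arbitrary conditions and loop bodies. They then derive every partially correct triple whose program is built from rule set calls by `;`, `if`, `try` and `!`.

*Proof.* Use induction on the size of the program. Rule set calls and composition are treated as above. The branching rules of SYN have the premises $\{c\wedge\mathrm{Fail}(C)\}\,Q\,\{d\}$ and $\{c\wedge\mathrm{Success}(C)\}\,P'\,\{d\}$, where $P'$ is $P$ for `if` and $C;P$ for `try`. These are valid whenever the conclusion is. Without `break`, the loop rule derives $\{I\}\,P!\,\{I\wedge\mathrm{Fail}(P)\}$ from $\{I\}\,P\,\{I\}$. For $I=\mathrm{Reach}(c,P)$, this postcondition implies $d$. ∎

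Finally, we show that both kinds of counting are needed. Let $\mathcal L_V$ consist of the formulas that never apply $\mathsf{card}$ to a node set. Let $\mathcal L_E$ consist of those that never apply it to an edge set. Both fragments contain all first-order formulas.

**Theorem 7 (Incompleteness without counting).** Let $\mathcal L$ be $\mathcal L_V$ or $\mathcal L_E$. There are rule schemata `duplicate` and `delete` and closed first-order formulas $c,d$ such that:

1. $\{c\}\ \mathtt{duplicate!;\,delete!}\ \{d\}$ is totally valid;
2. no assertion $e\in\mathcal L$ makes both $\{c\}\,\mathtt{duplicate!}\,\{e\}$ and $\{e\}\,\mathtt{delete!}\,\{d\}$ valid.

Hence PAR and TOT restricted to $\mathcal L$ are not relatively complete, and neither is the first-order calculus SYN.

*Proof.* In both cases, $c$ requires that all lists are empty and that nothing is marked or rooted.

For $\mathcal L_V$ we use the program proposed in [19, Section 7]. The formula $c$ also says that there are no edges, and $d$ says that there are no nodes. The rule `duplicate` turns an unmarked node into two grey nodes, and `delete` removes two grey nodes. Let $A_n$ and $B_n$ consist of $2n$ and $2n+1$ isolated grey nodes, respectively. In this case, call the nodes *items*.

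For $\mathcal L_E$, the formula $c$ also says that there is exactly one node, and $d$ says that there are no edges. The rule `duplicate` replaces an unmarked loop by two red and two blue loops. The rule `delete` removes two red and two blue loops. Let $A_n$ be a single node with $2n$ red and $2n$ blue loops. Let $B_n$ be the same node with $2n+1$ red and $2n-1$ blue loops. In this case, call the edges *items*.

In both cases, `duplicate!` turns the model of $c$ with $n$ items into $A_n$, and `delete!` then removes all items. This proves (1). On $B_n$, the loop `delete!` ends with some items left. So an assertion $e$ as in (2) holds in $A_n$ and fails in $B_n$, for every $n\ge1$. Let $k$ be its rank and put $n=2^k$. We show that $e$ cannot distinguish $A_n$ from $B_n$.

Assume that bound variables are distinct. An assignment divides the items into *cells*, according to their marks, their membership in the assigned sets, and their equality with the assigned items. Call assignments in $A_n$ and $B_n$ *$j$-close* if:

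- they agree on list variables, and on the element and set variables for non-items;
- corresponding cells have equal size, or both have size at least $2^j$.

We claim that $j$-close assignments satisfy the same formulas of $\mathcal L$ of rank at most $j$. The proof is by induction on the formula.

Consider an atomic formula. All lists in the two graphs are empty, their node degrees agree, and $\mathsf{card}$ is applied only to sets of non-items. So all list and integer terms have the same values. The predicate $\mathsf{edge}$ agrees because the same edge marks occur, and $\mathsf{root}$ is always false. Marks, equalities and memberships of items are determined by which cells are nonempty.

Boolean operations are immediate. Quantifiers over lists, non-items or sets of non-items use the same witness on both sides.

Now let a set of items be chosen on one side, with $j\ge1$. Split corresponding cells of equal size in the same way. For corresponding cells of size at least $2^j$, if one part has fewer than $2^{j-1}$ items, copy its size. Otherwise split the other cell into two parts of size at least $2^{j-1}$. If a single item is chosen, answer with an item of the corresponding cell, and note that $2^j-1\ge2^{j-1}$. In each case the extended assignments are $(j-1)$-close. This proves the claim.

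Identical assignments to the free list variables of $e$ are $k$-close, so (2) follows.

In each of the three calculi, a derivation of the triple in (1) ends with [comp], followed by zero or more uses of [cons]. By soundness (Theorem 5, and [19, Theorem 3] for SYN), its intermediate assertion would contradict (2). ∎

## 8 Related Work

The closest work is that of Wulandari and Plump [18, 19, 20]. The assertion languages are theirs, as are the program of Section 6 and the first program of Theorem 7. Theorem 3 removes their restriction to loop-free programs. Theorem 6 removes their restrictions on conditions and loop bodies, and obtains completeness with finite formulas in place of semantic assertions. Their direct constructions give far smaller formulas than ours where they apply.

Poskitt [13] and Poskitt and Plump [16] prove relative completeness for extensional calculi, which do not fix an assertion language. Habel and Pennemann [9] express preconditions of loops by infinite formulas. Termination functions for GP 2 loops appear in [15], and separate exit conditions for graph programs in [14].

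The route from expressiveness to completeness is due to Cook [4]. Completeness relative to arithmetic, and loop rules with a numerical parameter, go back to Harel [10]; see also the survey [1]. Incompleteness caused by a missing assertion was exhibited by Wand [17]. The cell argument in Theorem 7 is the standard game argument against parity in monadic second-order logic [11], adapted to labels and degrees.

Theorem 1 draws on two known ideas. Courcelle [5] uses depth-first spanning trees in monadic second-order definitions. Counting isomorphic subtrees, as in (2), underlies Lindell's algorithm [12] and the definition of tree isomorphism by Grohe et al. [8], whose logic has a recursion operator on tuples. Our additional step is Lemma 5, which replaces the recursion on pairs of nodes by two set quantifiers.

Monadic second-order logic cannot order all graphs, or even all trees [2], so Theorem 1 does not follow from a definable order. Goenka and Thakkar [7] study definable canonisation using quantifiers that count relations modulo primes. Theorem 1 also implies that formulas of one fixed rank identify every graph. In contrast, first-order logic with counting quantifiers needs unboundedly many variables for this [3].

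## 9 Conclusion and Future Work

With node sets, edge sets, cardinalities and integer arithmetic, assertions can identify the current graph up to isomorphism. They therefore express strongest liberal postconditions for all GP 2 programs, and support relatively complete calculi for partial and total correctness. Neither kind of cardinality term can be dropped.

The invariants in our completeness proof code computations as numbers and are not meant for practical use. It would be useful to find classes of programs whose invariants need only linear arithmetic. We also leave open whether Theorem 1 holds for simple graphs when only node sets may be quantified.
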